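\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[breaklinks]{hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Participation Bias in Family-Supplemented Case-Control Studies\\ When the Relatives Are Also Self-Selected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The family-supplemented design corrects participation bias in a genetic case-control study by genotyping relatives of the subjects who do not take part. Its analysis lets genotype affect a subject's participation but assumes that it does not affect the participation of the relatives. We ask which relatives should be invited when each of them responds with a probability that is an unknown function of his or her own genotype. For every pedigree without loops and every set of invited persons, we determine the minimax rate for estimating the covariate-adjusted log odds ratio from $N$ subjects. The rate is $N^{-1/2}$ if and only if some invited blood relative of the subject is also a blood relative of another invited person, and no missingness model is then needed. Thus a spouse and a child suffice, but two parents do not. With both parents the rate is $N^{-1/6}$ under a logistic missingness model, and without that model even the sign of the association can be unidentified. The two maternal grandparents give $N^{-1/6}$ with or without the model. We also give a closed-form correction for the spouse-child design and calculate its cost in efficiency.

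\bigskip\noindent
{\bf Keywords:} Participation bias, Family-supplemented design, Non-ignorable missingness, Pedigree, Identifiability, Minimax rate.
\end{abstract}

\section{Introduction}

A variant that affects survival, health or willingness to give a sample will be misrepresented among the genotyped subjects of a case-control study. Chen et al.\ \cite{chen} proposed to recover the lost information from family members of ungenotyped cases. Wang et al.\ \cite{wang} extended this family-supplemented design to covariates and missing controls. They simulated data on a spouse and a child, used parents in their analysis of the Two Sister Study, and suggested that various other sets of relatives could serve the same purpose.

Wang et al.\ assume that genotype plays no part in whether a family member can be genotyped. This is hardest to defend when the design is most needed, since an allele that keeps a woman out of a study may keep her mother out as well. It is therefore natural to ask whether the design still works when the relatives are subject to the bias they were recruited to remove, and whether the answer depends on who they are.

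Existing results do not settle this. Relatives' genotypes are shadow variables \cite{dhault}, and we allow each to be censored according to its own value, as in Brown \cite{brown}. The closest general result is that of Li et al.\ \cite{selfcens}, who identify self-censoring models under a completeness condition. For two relatives, that condition requires their $3\times3$ genotype table to be nonsingular. It fails for a spouse and a child, and it fails for two parents. Benonisdottir and Kong \cite{bk} detect genetic effects on participation using self-selected relatives, but they compare chromosomal segments that pairs of participants do and do not share. Here only the genotypes at one SNP are observed. Slow rates caused by singular information are known in selection models for Gaussian outcomes \cite{lee,rot}, where Song \cite{song} has recently obtained minimax rates. That work does not involve proxies for the nonparticipants.

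In this work we answer the question for all pedigrees without loops, under the association model of \cite{wang}. The designs fall into four types, which can be read from the family tree, and we give matching upper and lower bounds for each. The two designs used in \cite{wang} turn out to be of different types.

Section~\ref{methods} gives the model, the classification and the estimators. Section~\ref{results} examines the spouse-child and two-parent designs numerically, and Section~\ref{discussion} discusses the scope of the results. All proofs are in the supplementary material that follows it.

\section{Methods}\label{methods}
\subsection{Framework and Notation}

We sample $N_0$ controls ($Y=0$) and $N_1$ cases ($Y=1$) independently, and put $N=N_0+N_1$. A subject has a covariate $X\in\{1,\dots,J\}$ and an allele count $G\in\{0,1,2\}$. Let $h_\theta(g)=\binom2g\theta^g(1-\theta)^{2-g}$. As in \cite{wang}, the disease is rare, the controls are in Hardy-Weinberg equilibrium, and $\delta_{xg}=\P(X=x\mid G=g,Y=0)$ is unspecified. The association model is
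\begin{equation}\label{eq:assoc}
\P(X=x,G=g\mid Y=y)\ \propto\ h_\theta(g)\,\delta_{xg}\,e^{y(\zeta_x+\beta g)},
\end{equation}
and the target is the log odds ratio $\beta$. Let $R=1$ if the subject is genotyped, and let $\pi_{yx}(g)=\P(R=1\mid Y=y,X=x,G=g)$. We consider both the \emph{unrestricted} missingness model and the \emph{logistic} model
\begin{equation}\label{eq:logistic}
\logit\pi_{yx}(g)=\alpha_{yx}+\lambda_y g,
\end{equation}
which contains the missingness models simulated in \cite{wang}.

A pedigree is a finite graph of persons and matings. Each mating is joined to its two parents and to their children, and each person is a child in at most one mating. We assume that the pedigree has no loops, that is, the graph is a tree. Half-siblings and repeated marriages are allowed. Two persons are \emph{blood relatives} if they have a common ancestor, where everyone counts as his or her own ancestor. Under $\P_\theta$ the founders' genes are independent Bernoulli$(\theta)$ variables and transmission is Mendelian.

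A \emph{design} consists of a pedigree containing the subject $o$ and a set $S$ of other members, who are invited whenever $R=0$. Write $G_v$ for the genotype of $v$, so that $G_o=G$, and $G_T=(G_v)_{v\in T}$. As in \cite{wang}, the law of $G_S$ given $(G,Y,X,R)$ is $\P_\theta(G_S\mid G)$.

Our departure from \cite{wang} is that $G_v$ is observed only if $v$ responds, which we write as $R_v=1$. Within each stratum $(y,x)$ we assume that, for all nonempty $T\subseteq S$,
\begin{equation}\label{eq:response}
\P(R_v=1\text{ for all }v\in T\mid G_S,G,Y=y,X=x,R=0)=c_T\prod_{v\in T}\omega_v(G_v).
\end{equation}
The functions $\omega_v$ and the constants $c_T$ are unknown and may differ between strata. Independent responses correspond to $c_T=1$. The model also allows dependence from non-genetic causes. For example, the response probabilities may be $U_v\omega_v(G_v)$, with correlated multipliers $U_v$ that are independent of the genotypes; then $c_T=\E\prod_{v\in T}U_v$.

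We observe $(Y,X,R)$ for every subject. We also observe $G$ if $R=1$, and $(R_v,R_vG_v)_{v\in S}$ if $R=0$.

Fix $0<\tau\le\min(1/4,1/J)$ and suppose that $N_0,N_1\ge\tau N$. For either missingness model, let $\Theta$ be the set of all parameter values that define a probability distribution and satisfy
\[
\theta,\ \pi_{yx}(g),\ \omega_v(g)\in[\tau,1-\tau],\qquad \delta_{xg}\ge\tau,\qquad c_T\in[\tau,1/\tau],\qquad |\beta|,|\zeta_x|\le1/\tau .
\]

\subsection{Classification of Designs}

Call an invited blood relative of the subject a \emph{proxy}. A design is of \textbf{type I} if some proxy is a blood relative of another invited person. That other person need not be a proxy.

If a design is not of type I and has at least two proxies, then each proxy is related to the subject through just one of the subject's parents (Section~\ref{s:prelim}). Each is thus on the maternal or the paternal side. A design that is not of type I is of
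\begin{itemize}
\item \textbf{type II} if it has two proxies on the same side;
\item \textbf{type III} if it has exactly two proxies, one on each side;
\item \textbf{type IV} if it has at most one proxy.
\end{itemize}
Every design has exactly one type. Table~\ref{tab:rates} gives examples.

\subsection{Estimation of the Association Parameter}

Fix a stratum $(y,x)$. Let $p(g)$ be the genotype distribution of its nonparticipants, and let $q=q_{yx}=p(1)/2+p(2)$ be their allele frequency. With $u=p/h_\theta$, the genotypes in their families have the law $d\P_u=u(G)\,d\P_\theta$.

The genotype distribution of one responding relative is distorted by an unknown $\omega_v$. This distortion cancels from the dependence ratio
\begin{equation}\label{eq:K}
K(i,j)=\frac{\P_u(G_v=i,G_w=j)}{\P_u(G_v=i)\,\P_u(G_w=j)}-1
\end{equation}
of two invited persons. Mendel's laws restrict the shape of $K$ enough to reveal allele frequencies, even when the table is singular, provided that $G_v$ and $G_w$ are correlated. Blood relatives are correlated whatever $u$ is. Two unrelated proxies are correlated only through the conditioning on the subject's stratum and nonparticipation. This correlation can be of second order in the bias, which is the source of the slower rate.

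One estimator serves for all designs. Let $Q_y$ be the probability vector of the observed data given $Y=y$, and $\hat Q_y$ its empirical version. Define $\hat\beta$ as the $\beta$-component of a minimizer of
\begin{equation}\label{eq:md}
\|Q_0-\hat Q_0\|_1+\|Q_1-\hat Q_1\|_1
\end{equation}
over the compact set $\Theta$.

\subsection{Asymptotic Properties}

Let $\mathcal R_N=\inf_{\tilde\beta}\sup_\Theta\E|\tilde\beta-\beta|$, where the infimum is over all estimators. For two points of $\Theta$, the second marked by primes, put $\eps=\|Q_0-Q_0'\|_1+\|Q_1-Q_1'\|_1$. Our main result is the following.

\begin{Theorem}\label{thm}
For every design and either missingness model, $\mathcal R_N$ has the order shown in Table~\ref{tab:rates}, and $\hat\beta$ attains it. Moreover, there is a constant $L$, depending only on $\tau$, $J$ and the design, such that:
\begin{enumerate}
\item[(a)] in the entries $N^{-1/2}$, any two points of $\Theta$ satisfy $|\beta-\beta'|\le L\eps$;
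\item[(b)] in the entries $N^{-1/6}$, any two points of $\Theta$ satisfy $|\beta-\beta'|\le L\eps^{1/3}$;
\item[(c)] in the entries $1$, some two points of $\Theta$ have $\eps=0$ and $\beta'<0<\beta$.
\end{enumerate}
All lower bounds remain valid if $\theta$ is known and the invited persons respond independently.
\end{Theorem}

\begin{table}[ht]
\centering\small
\caption{Order of the minimax error $\mathcal R_N$ of the log odds ratio.}
\label{tab:rates}
\begin{tabular}{clcc}
\toprule
&&\multicolumn{2}{c}{Missingness model}\\ \cmidrule(lr){3-4}
Type & Examples of the invited set & Logistic & Unrestricted\\ \midrule
I & spouse and child; two siblings; parent and sibling & $N^{-1/2}$ & $N^{-1/2}$\\
II & both maternal grandparents; all four grandparents & $N^{-1/6}$ & $N^{-1/6}$\\
III & both parents; mother and paternal uncle & $N^{-1/6}$ & $1$\\
IV & any one relative; sibling and spouse & $1$ & $1$\\
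\bottomrule
\end{tabular}
\end{table}

If the $\omega_v$ were known to be constant, every design with a proxy would have rate $N^{-1/2}$, by \eqref{eq:mean} and Lemma~\ref{lem:beta} below. The differences among these designs are therefore entirely due to self-selection of the relatives.

\subsection{Approach Implementation}\label{implementation}

For the spouse-child design the correction has a closed form, which needs only the families in which both persons respond. Within a stratum, let $n_{ij}$ count the pairs with spouse genotype $i$ and child genotype $j$. Let $n=\sum n_{ij}$, and let $p_{ij}$ be the cell probabilities. The child receives the allele from the missing subject with probability $q$. Hence $(p_{ij})$ is obtained from
\[
\begin{pmatrix}1-q&q&0\\ (1-q)/2&1/2&q/2\\ 0&1-q&q\end{pmatrix}
\]
by multiplying the rows and columns by unknown positive numbers. These cancel from cross-ratios:
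\begin{equation}\label{eq:cross}
\frac{p_{01}\,p_{10}}{p_{00}\,p_{11}}=q,\qquad \frac{p_{21}\,p_{12}}{p_{22}\,p_{11}}=1-q .
\end{equation}
The use of Mendelian offsets here is in the spirit of the log-linear model for triads \cite{weinberg}. The estimator is computed as follows.
\begin{enumerate}
\item Compute $\hat q_1=n_{01}n_{10}/(n_{00}n_{11})$ and $\hat q_2=1-n_{21}n_{12}/(n_{22}n_{11})$.
\item Combine them into $\hat q$ by generalized least squares, using a plug-in estimate of their covariance. By the delta method, $\sqrt n(\hat q_1-q,\hat q_2-q)$ is asymptotically normal with covariance
\begin{equation}\label{eq:Omega}
\Omega=\begin{pmatrix}q^2V_1&-q(1-q)/p_{11}\\ -q(1-q)/p_{11}&(1-q)^2V_2\end{pmatrix},
\end{equation}
where $V_k$ is the sum of $1/p_{ij}$ over the four cells in the $k$th ratio of \eqref{eq:cross}.
\item Average $\hat q$ and the participants' allele frequency, weighting by the numbers of nonparticipants and participants.
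\end{enumerate}
Without covariates, the logit of this average in cases minus its logit in controls is a consistent and asymptotically normal estimator of $\beta$. With covariates one can use \eqref{eq:md}.

\section{Results}\label{results}
\subsection{Efficiency of the Spouse-Child Design}

We calculate the cost of the correction when it is not needed, that is, when $q=\theta$ and the $\omega_v$ are constant. Put $\nu=\theta(1-\theta)$. The asymptotic variance of $\sqrt n(\hat q-q)$ is then $3\nu/(1-3\nu)$. For the maximum likelihood estimator that treats the same $n$ pairs as representative, it is $\nu/(1-\nu)$ (Section~\ref{s:var}).

The ratio $3(1-\nu)/(1-3\nu)$ lies between 3 and 9. It equals $3.33$, $4.85$ and $9$ at $\theta=0.05$, $0.2$ and $0.5$. In this design, protection against self-selection therefore costs a bounded factor in the number of families.

\subsection{An Example with Two Parents}

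Table~\ref{tab:example} illustrates Theorem~\ref{thm}(c). There are no covariates, $\theta=1/2$, and the two scenarios differ only among cases and their parents. In both, $\P(G=g,R=1\mid Y=1)$ equals $0.1225$, $0.255$ and $0.1225$ for $g=0,1,2$. In both, the two parents of a nonparticipant are independent, each responds with probability $1/2$, and responders have genotype frequencies $1/4$, $1/2$, $1/4$. The observed data thus have the same distribution, although the allele is harmful in one scenario and protective in the other.

\begin{table}[ht]
\centering\small
\caption{Two scenarios that the two-parent design cannot distinguish. Probabilities are listed for $g=0,1,2$ and rounded; the exact construction is in Section~\ref{s:lower}, with $b=\pm0.1$.}
\label{tab:example}
\begin{tabular}{ccc}
\toprule
Odds ratio $e^\beta$ & Participation of cases & Response of each parent\\ \midrule
$11/9$ & $0.605,\ 0.515,\ 0.405$ & $0.625,\ 0.500,\ 0.417$\\
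$9/11$ & $0.405,\ 0.515,\ 0.605$ & $0.417,\ 0.500,\ 0.625$\\
\bottomrule
\end{tabular}
\end{table}

The logistic model excludes exact coincidences of this kind, but a worst-case error of $\eta$ still requires of order $\eta^{-6}$ subjects. This lower bound holds even if the parents are known to follow the same logistic model as the subject. It also holds when all cases are genotyped and only controls are missing, which is the pattern in the Two Sister analysis of \cite{wang}. Both variants are proved in Section~\ref{s:lower}. They do not show that the published estimates are biased. They show that parental data may have little power to reveal such a bias.

\section{Discussion}\label{discussion}

When relatives are representative, close relatives of the subject are the natural ones to invite. When they are self-selected, the rate is decided by their relationship to one another. Adding a sibling, a child or a grandparent to the two-parent design makes it type I and restores the usual rate without any missingness model.

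The rates are worst-case statements, and designs of types II--IV can do better at particular parameter values. The difficult values, however, are those with small genetic effects on both disease and participation, which is the usual situation for a single SNP. The constants depend on the pedigree and will be poor for distant relatives.

We have kept the assumptions of random mating and a log-additive effect, and have taken the covariates to be discrete. Model \eqref{eq:response} excludes a direct effect of the subject's genotype on a relative's response within a stratum. Pedigrees with loops are not covered.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Material}

\subsection{Preliminaries}\label{s:prelim}

Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\tau$, $J$ and the design. Until Section~\ref{s:lower} we compare two points of $\Theta$, and $\Delta$ denotes the primed value minus the unprimed one. We have $u\asymp1$ and $\P(X=x,R=r\mid Y=y)\gtrsim1$. So every observable probability conditional on $(Y,X,R)$ changes by $O(\eps)$.

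A path between two persons consists of \emph{steps}, each passing through one mating. A step joins a parent and a child, two siblings, or two spouses. The \emph{junction} of three persons is the unique node on all three paths between them. If a mating is deleted, the component containing one of its neighbours is that neighbour's \emph{branch}. We call the parents in a mating $M$ and $F$, regardless of sex, and write $\gamma_M,\gamma_F$ for the genes they pass to a child $C$. We use four elementary facts.

\begin{enumerate}
\item[(F1)] Two persons are blood relatives if and only if the path between them has no spouse step. Since nobody is a child in two matings, such a path first ascends, then takes at most one sibling step, and then descends. Any of the three parts may be empty.

\item[(F2)] Suppose that $z$ is a blood relative of two persons who are not blood relatives of each other. Then the junction of the three is a mating, the two persons lie in the branches of $M$ and $F$, and $z$ is a child $C$ of that mating or a descendant of $C$. Indeed, the path between the two persons has a spouse step. It belongs to neither path from $z$, so it passes through the junction, and (F1) gives the rest.

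\item[(F3)] Both $\P_\theta$ and $\P_u$ factorize over the tree, so genotypes separated by a person $z$ are conditionally independent given $G_z$. If $z$ lies on the path from $v$ to $o$, the law of $G_v$ given $G_z$ is the same under both.

\item[(F4)] Nobody is inbred, and $\E_\theta(G_v\mid G_z)=2\theta+\rho_{vz}(G_z-2\theta)$, where $\rho_{vz}$ is twice the kinship coefficient \cite{ito}. It is positive exactly for blood relatives. Consequently
\begin{equation}\label{eq:mean}
m_v:=\E_u(G_v)/2=\theta+\rho_{vo}(q-\theta).
\end{equation}
\end{enumerate}
Apply (F2) with $z=o$ to two unrelated proxies. They are on opposite sides if $C=o$, and on the same side otherwise. This justifies the definition of the types.

The first lemma reduces the problem to allele frequencies.

\begin{Lemma}\label{lem:beta}
Let $\ell\ge0$ be a constant depending only on the design, and let $\eta\gtrsim\eps$. If $|\ell\,\Delta\theta+\Delta(q_{yx}-\theta)|\lesssim\eta$ in every stratum, then $|\Delta\beta|\lesssim\eta$.
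\end{Lemma}

\begin{proof}
The allele frequency of all controls is $\theta$, so
\[
\P(R=1\mid Y=0)\,\theta=\tfrac12\E(RG\mid Y=0)+\sum_x\P(X=x,R=0\mid Y=0)\,(q_{0x}-\theta).
\]
Taking differences gives $\{\P(R=1\mid Y=0)+\ell\,\P(R=0\mid Y=0)\}\Delta\theta=O(\eta)$. Hence $\theta$, every $q_{yx}$, and every $\mu_{yx}=\E(G\mid Y=y,X=x)$ change by $O(\eta)$.

For a distribution $f$ on $\{0,1,2\}$, put $\Gamma(f,s)=\sum_g gf(g)e^{sg}/\sum_gf(g)e^{sg}$. Its derivative in $s$ is a variance, which is $\asymp1$ when $f\gtrsim1$ and $|s|\lesssim1$. Let $f_x(g)=\P(G=g\mid Y=0,X=x)$. Then $\mu_{1x}=\Gamma(f_x,\beta)$ by \eqref{eq:assoc}.

Since $\Delta\mu_{0x}=O(\eta)$, we have $\Delta f_x=d_x(1,-2,1)+O(\eta)$ with $d_x=\Delta f_x(2)$. Since $\sum_x\P(X=x\mid Y=0)f_x(2)=\theta^2$, we also have
\begin{equation}\label{eq:d}
\sum_x\P(X=x\mid Y=0)\,d_x=O(\eta).
\end{equation}
Direct calculation gives
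\[
\Gamma(f_x',\beta)-\mu_{1x}=\frac{\sum_g\Delta f_x(g)e^{\beta g}(g-\mu_{1x})}{\sum_gf_x'(g)e^{\beta g}}=(e^\beta-1)H_xd_x+O(\eta),
\]
where $H_x=\{\mu_{1x}+e^\beta(2-\mu_{1x})\}/\sum_gf'_x(g)e^{\beta g}\asymp1$. By the mean value theorem, $\mu'_{1x}-\Gamma(f'_x,\beta)=D_x\Delta\beta$ with $D_x\asymp1$. Adding these two equations yields
\[
(D_x/H_x)\,\Delta\beta+(e^\beta-1)d_x=O(\eta).
\]
Average over $\P(X=x\mid Y=0)$ and use \eqref{eq:d}.
\end{proof}

\subsection{Information in a Pair of Invited Persons}

Fix a stratum and distinct $v,w\in S$, and define $K$ by \eqref{eq:K}.

\begin{Lemma}\label{lem:K}
$|\Delta K(i,j)|\lesssim\eps$ for all $i,j$.
\end{Lemma}

\begin{proof}
Given the stratum and $R=0$, model \eqref{eq:response} gives
\[
\Lambda(i,j):=\frac{\P(R_v=R_w=1,G_v=i,G_w=j)}{\P(R_v=1,G_v=i)\,\P(R_w=1,G_w=j)}=c\,\{1+K(i,j)\},
\]
where $c=c_{\{v,w\}}/(c_{\{v\}}c_{\{w\}})\asymp1$. The three probabilities are observable and the denominator is $\gtrsim1$, so $\Delta\Lambda=O(\eps)$. Under the weights $\P_u(G_v=i)\,\P'_u(G_w=j)$, the average of $K$ is zero by summing over $i$, and that of $K'$ is zero by summing over $j$. Thus $\Delta c$ is an average of $\Delta\Lambda$, and the claim follows.
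\end{proof}

Say that $v$ \emph{splits} if, under $\P_u$, the pair $(G_v,G_w)$ has the law of $(A+B,G_w)$, where $B$ is independent of $(A,G_w)$, and $A,B$ are Bernoulli variables whose means $a,t$ satisfy $a,1-a,t,1-t\gtrsim1$. In that case $m_v=(a+t)/2$.

\begin{Lemma}\label{lem:split}
\emph{(i)} If $v$ splits at both parameter points, then $|\cov_u(G_v,G_w)|\,(|\Delta a|+|\Delta t|)\lesssim\eps$.

\emph{(ii)} Consider a mating with parents $M,F$ and a child $C$. Suppose that $v$ is in the branch of $M$ and each of $o,w$ is in the branch of $C$ or $F$; or that $v$ is in the branch of $C$ and both $o,w$ are in the branch of $M$. Then $v$ splits, with $t=\theta$.
\end{Lemma}

\begin{proof}
(i) Write $\P_u(G_w=j\mid A)=\P_u(G_w=j)\{1+(A-a)\psi(j)\}$. Then $K(i,j)=\phi(i)\psi(j)$, where $\phi(i)=\E_u(A\mid A+B=i)-a$. Explicitly,
\begin{equation}\label{eq:phi}
\phi(0)=-a,\qquad \phi(2)=1-a,\qquad \logit\{\phi(1)+a\}=\logit a-\logit t.
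\end{equation}
Hence $\psi(j)=K(2,j)-K(0,j)$, and $\Delta\psi=O(\eps)$ by Lemma~\ref{lem:K}. Therefore
\[
\psi(j)\,\Delta\phi(i)=\Delta K(i,j)-\phi'(i)\,\Delta\psi(j)=O(\eps).
\]
Now $\cov_u(G_v,G_w)=a(1-a)\E_u\{G_w\psi(G_w)\}$ is at most $\max_j|\psi(j)|$ in absolute value. By \eqref{eq:phi}, $|\Delta a|+|\Delta t|\lesssim\max_i|\Delta\phi(i)|$. This proves (i).

(ii) The genotypes in the branches of $C$ and $F$ are functions of $\gamma_M$ and of founder genes and meioses that are independent of $\gamma_M$ and the branch of $M$. So in both cases $G_v$ and $(G,G_w)$ are conditionally independent given $\gamma_M$ under $\P_\theta$.

Given the outcomes of all meioses, the two genes of $v$ are copies of distinct founder genes. At least one of them is therefore not a copy of the same founder gene as $\gamma_M$. Choose such a gene by a fixed rule, call it $B$, and call the other $A$. Then $B$ is Bernoulli$(\theta)$ and independent of $(A,\gamma_M)$.

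Redraw $(A,B)$ from its conditional law given $\gamma_M$, conditionally independently of $(G,G_w)$. This preserves the law of $(A+B,G,G_w)$ and makes $B$ independent of $(A,G,G_w)$. Weighting by $u(G)$ preserves this independence and the mean of $B$. Finally, $a,1-a\gtrsim1$ because $\E_\theta A=\theta$ and $u\gtrsim1$.
\end{proof}

The next lemma adapts the representer argument of \cite{representer} to our setting.

\begin{Lemma}\label{lem:rep}
If $\E_u\{\chi(G_v)\mid G_w\}=G_w$ for a function $\chi$ with $|\chi|\lesssim1$, then $|\Delta m_w|\lesssim\eps$.
\end{Lemma}

\begin{proof}
The hypothesis gives $\E_u\chi(G_v)=2m_w$, and hence $j=2m_w+\sum_i\P_u(G_v=i)\chi(i)K(i,j)$. Average this over $\P'_u(G_w=j)$. The corresponding average of $K'(i,j)$ is zero, so that of $K(i,j)$ is $O(\eps)$ by Lemma~\ref{lem:K}.
\end{proof}

\begin{Lemma}\label{lem:cov}
If $v$ and $w$ are blood relatives, then $\cov_u(G_v,G_w)\gtrsim1$.
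\end{Lemma}

\begin{proof}
If the junction of $o,v,w$ is a person, let $v_0=w_0$ be that person. Otherwise let $v_0,w_0$ be its neighbours in the directions of $v,w$. By (F1), (F3) and (F4),
\[
\cov_u(G_v,G_w)=\rho_{vv_0}\rho_{ww_0}\cov_u(G_{v_0},G_{w_0}),\qquad\rho_{vv_0}\rho_{ww_0}>0 .
\]
If $v_0=w_0$, the last covariance is a variance and is $\gtrsim1$.

Otherwise $o$ lies in the branch of a third neighbour of the mating. So any children among $v_0,w_0$ are still independent Mendelian offspring of $(G_M,G_F)$ under $\P_u$. By (F1) we may suppose that $w_0$ is a child. If $v_0$ is also a child, the covariance is $\var_u(G_M+G_F)/4$. If $v_0=M$, it is $\cov_u(G_M,G_M+G_F)/2$, and there are two possibilities:
\begin{itemize}
\item $o$ is in the branch of $F$. Then $G_M,G_F$ are independent, and the covariance is $\var_u(G_M)/2$.
\item $o$ is in the branch of another child. Then $G_M,G_F$ are exchangeable, and the covariance is $\var_u(G_M+G_F)/4$.
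\end{itemize}
All nine values of $(G_M,G_F)$ have probability $\gtrsim1$, so these variances are $\gtrsim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}(a)}

Let $v$ be a proxy and $w$ another invited person who is a blood relative of $v$. We find a proxy $z\in\{v,w\}$, determined by the design alone, with $|\Delta m_z|\lesssim\eps$ in every stratum. Part (a) then follows from \eqref{eq:mean} and Lemma~\ref{lem:beta} with $\ell=1/\rho_{zo}$. By Lemmas~\ref{lem:split}(i) and~\ref{lem:cov}, any proxy in the pair that splits will do.

\medskip\noindent\emph{Case 1: $w$ is not a proxy.}
By (F2), there is a mating with $w$ in the branch of $M$, $o$ in the branch of $F$, and $v$ equal to a child $C$ or descended from $C$. If $v=C$, then $v$ splits with $A=\gamma_M$ and $B=\gamma_F$, since $(\gamma_M,G_w)$ is independent of $(\gamma_F,G)$. If $v\ne C$, apply Lemma~\ref{lem:split}(ii) to the mating in which $v$ is a child.

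\medskip
In the remaining cases both $v$ and $w$ are proxies, so we may interchange them.

\medskip\noindent\emph{Case 2: the path from $v$ to $w$ has a parent-child step whose mating is not the junction of $o,v,w$.}
At that mating, $o$ lies in the same branch as one of $v,w$. The other one splits by Lemma~\ref{lem:split}(ii).

\medskip
If Case 2 does not hold, the path has at most one parent-child step and, by (F1), at most one sibling step. This leaves two cases, in which we use Lemma~\ref{lem:rep}.

\medskip\noindent\emph{Case 3: $v$ and $w$ are full siblings.}
It suffices to show that the matrix $\{\P_u(G_v=i,G_w=j)\}$ has a bounded inverse. If $o$ is in the branch of neither sibling, this matrix is
\[
\sum_{k,l}\P_u(G_M=k,G_F=l)\,e_{kl}e_{kl}^{\mathsf T},
\]
where $e_{kl}$ is the Mendelian offspring distribution. Since $e_{00},e_{02},e_{22}$ are the three unit vectors, its smallest eigenvalue is $\gtrsim1$. The same argument applies under $\P_\theta$ wherever $o$ lies. If $o$ is in the branch of $v$, say, the matrix is the one under $\P_\theta$ with row $i$ multiplied by $\E_\theta\{u(G)\mid G_v=i\}\asymp1$.

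\medskip\noindent\emph{Case 4: the path has one parent-child step, and its mating is the junction.}
By (F1) we may suppose that $w$ is a child of this mating, and that $v$ is the parent $M$ or a full sibling of $M$. The subject is not in the branch of $F$, because $v$ is a proxy. So $o$ is in the branch of another child $C$.

Let $\xi_M,\xi_F$ be the genes of $w$, and put $s_k=\P_u(\xi_F=1\mid G_M=k)$. Then $s_k,1-s_k\gtrsim1$. The conditional distributions of $G_w$ given $G_M=0,1,2$ are
\[
\Pi_0=(1-s_0,\ s_0,\ 0),\qquad \Pi_1=\tfrac12(1-s_1,\ 1,\ s_1),\qquad \Pi_2=(0,\ 1-s_2,\ s_2).
\]
The gene that $M$ does not pass to $C$ is independent of $(\gamma_M,\xi_F,G)$. So $\xi_F$ depends on $G_M$ only through $\gamma_M$, and $s_1=(1-r)s_0+rs_2$ with $r=\P_u(\gamma_M=1\mid G_M=1)$. It follows that
\begin{equation}\label{eq:second}
\Pi_0-2\Pi_1+\Pi_2=(s_2-s_0)\,(r,\,-1,\,1-r).
\end{equation}
The determinant with rows $\Pi_0$, $(r,-1,1-r)$, $\Pi_2$ has absolute value
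\[
(1-s_0)\{s_2+(1-r)(1-s_2)\}+rs_0s_2\gtrsim1 .
\]
Together with \eqref{eq:second}, this shows that every vector of norm $O(|s_2-s_0|)$ is a combination of $\Pi_0,\Pi_1,\Pi_2$ with bounded coefficients. This includes the case $s_0=s_2$, in which the vector is zero.

The genes $\xi_M,\xi_F$ are exchangeable under $\P_u$. With $s^*=\P_u(\xi_F=1\mid\xi_M=1)$ we therefore have
\[
\big(j\,\P_u(G_w=j)\big)_{j=0,1,2}=2m_w\,(0,\,1-s^*,\,s^*)=2m_w\Pi_2+O(|s_2-s_0|),
\]
because $s^*$ lies between $s_1$ and $s_2$. So this vector equals $\sum_kb_k\Pi_k$ with $|b_k|\lesssim1$. The function $\chi_M(k)=b_k/\P_u(G_M=k)$ is then bounded and satisfies $\E_u\{\chi_M(G_M)\mid G_w\}=G_w$.

If $v=M$, take $\chi=\chi_M$. If $v$ is a sibling of $M$, the bound in Case 3 under $\P_\theta$ gives a bounded $\chi$ with $\E_\theta\{\chi(G_v)\mid G_M\}=\chi_M(G_M)$. Since $M$ separates $v$ from $w$ and $o$, (F3) shows that $\chi$ satisfies the hypothesis of Lemma~\ref{lem:rep}. \qed

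\subsection{Proof of Theorem~\ref{thm}(b) and of the Upper Bounds}

Let $v,w$ be two proxies, chosen on the same side in type II. By (F2) they lie in the branches of the parents $M,F$ of a person $C$, who is $o$ in type III and a proper ancestor of $o$ in type II. By Lemma~\ref{lem:split}(ii) and \eqref{eq:mean}, $v$ splits with $t=\theta$ and $a=\theta+2\rho_{vo}(q-\theta)$.

Given $(\gamma_M,\gamma_F)$, the genotypes $G_v,G_w,G$ are independent. The conditional mean of $G_v$ is $2\theta+\rho_{vM}(\gamma_M-\theta)$, and similarly for $G_w$. Thus $\cov_u(G_v,G_w)=\rho_{vM}\rho_{wF}\,\kappa$, where $\kappa=\cov_u(\gamma_M,\gamma_F)$ and $\rho_{vM}\rho_{wF}>0$. Lemma~\ref{lem:split}(i) gives, in every stratum,
\begin{equation}\label{eq:kappa}
|\kappa|\,(|\Delta\theta|+|\Delta q|)\lesssim\eps .
\end{equation}

\noindent\emph{Type II.}
The subject's genotype depends on $G_C$ only through one gene transmitted by $C$. Hence $\E_\theta\{u(G)\mid\gamma_M,\gamma_F\}$ is affine in $\gamma_M+\gamma_F$, and $\E_u\{(\gamma_M-\theta)(\gamma_F-\theta)\}=0$. Both genes have mean $m_C$ under $\P_u$, so
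\[
\kappa=-(m_C-\theta)^2=-\rho_{Co}^2(q-\theta)^2 .
\]
Put $d=q-\theta$. Applying \eqref{eq:kappa} at each of the two parameter points gives $|\Delta d|^3\le2(d^2+d'^2)|\Delta d|\lesssim\eps$. Now use Lemma~\ref{lem:beta} with $\ell=0$ and $\eta=\eps^{1/3}$.

\medskip\noindent\emph{Type III, logistic model.}
Here $\kappa=p(2)-q^2=p(0)p(2)-p(1)^2/4$. Use the notation of the proof of Lemma~\ref{lem:beta}. Averaged over the controls' covariate distribution, $f_x(2)$ has mean $\theta^2$ and $\mu_{0x}/2$ has mean $\theta$. By Jensen's inequality, some $x$ has $f_x(2)\le(\mu_{0x}/2)^2$, that is, $4f_x(0)f_x(2)\le f_x(1)^2$.

For this $x$ and either $y$, we have $p(g)\propto f_x(g)e^{y\beta g}/(1+e^{\alpha_{yx}+\lambda_yg})$. Therefore
\[
\frac{p(1)^2}{4p(0)p(2)}\ \ge\ 1+\frac{e^{\alpha_{yx}}(e^{\lambda_y}-1)^2}{(1+e^{\alpha_{yx}+\lambda_y})^2}.
\]
The coefficients in \eqref{eq:logistic} are bounded on $\Theta$. So $|\kappa|\gtrsim\lambda_y^2$ in this stratum, and \eqref{eq:kappa} gives $\lambda_y^2|\Delta q_{yx}|\lesssim\eps$.

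In every stratum, $2q_{yx}=\Gamma(f^*_{yx},-\lambda_y)$, where $f^*_{yx}$ is the observable genotype distribution of the participants. Hence
\begin{equation}\label{eq:lambda}
|\Delta\lambda_y|\lesssim|\Delta q_{yx}|+\eps\qquad\text{and}\qquad|\Delta q_{yx}|\lesssim|\Delta\lambda_y|+\eps .
\end{equation}
The first inequality, in the chosen stratum, yields $\lambda_y^2|\Delta\lambda_y|\lesssim\eps$. Interchanging the parameter points yields $\lambda_y'^2|\Delta\lambda_y|\lesssim\eps$. Thus $|\Delta\lambda_y|^3\lesssim\eps$. The second inequality in \eqref{eq:lambda} now gives $|\Delta q_{yx}|\lesssim\eps^{1/3}$ in all strata, and Lemma~\ref{lem:beta} applies with $\ell=1$. This proves (b).

\medskip\noindent\emph{Risk of $\hat\beta$.}
Take the two parameter points to be the truth and the minimizer of \eqref{eq:md}. Then $\eps\le2\sum_y\|\hat Q_y-Q_y\|_1$, so $\E\eps\lesssim N^{-1/2}$. Parts (a) and (b) and Jensen's inequality give the upper bounds $N^{-1/2}$ and $N^{-1/6}$. The upper bound of order $1$ holds because $\beta$ is bounded. \qed

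\subsection{Proof of Theorem~\ref{thm}(c) and of the Lower Bounds}\label{s:lower}

We use Le Cam's two-point bound \cite[Theorem 2.2]{tsybakov}: if the laws of the whole sample at two parameter points have Kullback-Leibler divergence at most 1, then $\mathcal R_N\gtrsim|\beta-\beta'|$.

Fix $\theta$. Let $X$ be uniform and independent of everything else, and let all responses be independent. Controls and their invited relatives take part with probability $1/2$. For cases we construct smooth paths in $\Theta$, indexed by $b$ near $0$, with observed-data laws $Q^b$. Along each path, a cell of $Q^b$ either has probability zero for all $b$ or has probability $\gtrsim1$. The divergence between the samples at $b$ and $-b$ is therefore $O(N\|Q^b-Q^{-b}\|_1^2)$.

Taking $\beta=b$ and $\pi=\omega_v=1/2$, with $b$ a small multiple of $N^{-1/2}$, gives $\mathcal R_N\gtrsim N^{-1/2}$ for every design.

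For the other paths we specify the cases' genotype distribution and participation. These determine $u=u_b$, with $u_0=1$, and we then set
\begin{equation}\label{eq:omega}
\omega_v(g)=\frac1{2\,\E_\theta\{u_b(G)\mid G_v=g\}} .
\end{equation}
Given $R=0$, the probability that all members of $T$ respond and have genotypes $g_T$ is
\begin{equation}\label{eq:O}
O_T^b(g_T)=2^{-|T|}\,\P_\theta(G_T=g_T)\,\frac{\E_\theta\{u_b(G)\mid G_T=g_T\}}{\prod_{v\in T}\E_\theta\{u_b(G)\mid G_v=g_v\}} .
\end{equation}
By inclusion-exclusion, the law of the observed family data is an affine function of the $O_T^b$.

\medskip\noindent\emph{A logistic path.}
Let $\logit\theta_b=\logit\theta+b$, and take
\[
\beta=b,\qquad \pi_b(g)=\frac{h_{\theta_{-b}}(g)}{h_{\theta_b}(g)+h_{\theta_{-b}}(g)} .
\]
This is a logistic model with slope $-2b$. A similar reversal of a logistic slope underlies the non-identifiability examples of Miao et al.\ \cite{mdg}. Among cases,
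\[
\P(G=g,R=1)=\frac{h_{\theta_b}(g)\,h_{\theta_{-b}}(g)}{h_{\theta_b}(g)+h_{\theta_{-b}}(g)}
\]
is even in $b$, and hence so is $\P(R=0)$. Also $u_b=h_{\theta_b}^2/\{(h_{\theta_b}+h_{\theta_{-b}})h_\theta\P(R=0)\}$, so that
\begin{equation}\label{eq:u}
u_b(g)=1+2b(g-2\theta)+O(b^2).
\end{equation}

In type IV, the invited persons who are not proxies share no ancestor with the subject or with the proxy, if there is one. The ratio in \eqref{eq:O} is then exactly $1$, so $Q^b=Q^{-b}$. This proves (c) for type IV under both missingness models.

In types II and III we claim that
\begin{equation}\label{eq:additive}
\E_\theta(G-2\theta\mid G_T)=\sum_{v\in T}\E_\theta(G-2\theta\mid G_v),\qquad T\subseteq S.
\end{equation}
For a proxy $v$, let $Z_v$ be the sum of $(\text{gene}-\theta)$ over those genes of $o$ that descend from founders who are ancestors of $v$. For other $v\in S$, let $Z_v=0$. For a proxy, the pair $(Z_v,G_v)$ is determined by the genes of those founders and by the meioses in them and their descendants. None of these persons is an ancestor of another invited person, since the design is not of type I. Hence $\E_\theta(Z_v\mid G_T)=\E_\theta(Z_v\mid G_v)$ for $v\in T$.

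The remainder $G-2\theta-\sum_{v\in T}Z_v$ is a sum of terms of the form $(\text{founder gene}-\theta)$ times a function of the meioses, where the founder is an ancestor of nobody in $T$. Its conditional mean given $G_T$ is zero. So the left side of \eqref{eq:additive} is $\sum_{v\in T}\E_\theta(Z_v\mid G_v)$. Taking $T=\{v\}$ identifies each term and proves the claim.

By \eqref{eq:u} and \eqref{eq:additive}, the ratio in \eqref{eq:O} has derivative zero at $b=0$. So the smooth function $b\mapsto Q^b$ has no linear term at $0$. Its quadratic term cancels between $b$ and $-b$, which gives
\[
\|Q^b-Q^{-b}\|_1=O(|b|^3).
\]
Taking $b$ to be a small multiple of $N^{-1/6}$ proves $\mathcal R_N\gtrsim N^{-1/6}$ under both missingness models.

\medskip\noindent\emph{Type III, unrestricted model.}
Let cases have genotype distribution $h_{\theta+b/2}$, and let $\P(G=g,R=0)=h_{\theta+b}(g)/2$ among them. For small $b$ all participation probabilities are close to $1/2$. The function $\P(G=g,R=1)=h_{\theta+b/2}(g)-h_{\theta+b}(g)/2$ is quadratic in $b$ with no linear term, so it is even.

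Moreover, $u_b=h_{\theta+b}/h_\theta$ is the product of a function of $\gamma_M$ and a function of $\gamma_F$, each with mean one. Under $\P_\theta$, the pair $(\gamma_M,G_v)$, the pair $(\gamma_F,G_w)$ and the genotypes of the other invited persons form three independent blocks. The ratio in \eqref{eq:O} is again exactly $1$. Hence $Q^b=Q^{-b}$, while $\beta$ has the sign of $b$. This completes the proof of Theorem~\ref{thm}. \qed

\medskip\noindent\emph{Two variants for the two-parent design.}
The $N^{-1/6}$ bound uses \eqref{eq:omega} only to first order in $b$. For a parent, \eqref{eq:omega} equals $\frac12\{1-b(g-2\theta)\}+O(b^2)$, and so does $\pi_b(g)$. We may therefore take $\omega_v=\pi_b$, so that the parents follow the subject's own missingness model.

Suppose instead that all cases are genotyped. Give the population allele frequency $\theta_b$, with $\theta=1/2$, and give the controls participation $\pi_b$. Take $\beta=-b$, so that the case data do not depend on $b$. The parents of a missing control have a law proportional to
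\[
h_{\theta_b}(i)\,h_{\theta_b}(j)\,\E\{1-\pi_b(G)\mid G_M=i,G_F=j\},
\]
with a normalizing constant that is even in $b$. Its logarithmic derivative at $0$ is $\frac32(i+j-4\theta)$. This is cancelled by $\omega_v(g)=\expit\{-3b(g-2\theta)\}$, and the bound $N^{-1/6}$ follows as before.

\subsection{Variances for the Spouse-Child Design}\label{s:var}

Let $q=\theta$, let the $\omega_v$ be constant, and put $\bar\theta=1-\theta$. Then $p_{00}=\bar\theta^3$, $p_{01}=p_{10}=\theta\bar\theta^2$ and $p_{11}=\nu$, and the other cells follow by symmetry. So
\[
V_1=\frac{1+\bar\theta+\bar\theta^2}{\theta\bar\theta^3},\qquad V_2=\frac{1+\theta+\theta^2}{\theta^3\bar\theta}.
\]
By \eqref{eq:Omega}, the reciprocal of the generalized least squares variance is
\[
(1,1)\,\Omega^{-1}(1,1)^{\mathsf T}=\frac{V_2/\theta^2+V_1/\bar\theta^2+2/\nu^2}{V_1V_2-1/\nu^2}=\frac{(1-3\nu)/\nu^5}{3/\nu^4}=\frac{1-3\nu}{3\nu}.
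\]
For representative pairs, the information on $q$ is $1/\nu$ given a homozygous spouse and $1/(2\nu)$ given a heterozygous one. These occur with probabilities $1-2\nu$ and $2\nu$, so the total information is $(1-\nu)/\nu$.

\end{document}
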